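# Inertial Softmax Attention Propagates Linear Waves: Acceleration in Depth and a Sound Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein, Maier, Li and Steidl recently added momentum to softmax attention through damped Newton dynamics in the softmax metric. They left open whether this accelerates the dynamics, and they assessed the accompanying geometric correction only by experiment. We address both points for tokens on a sphere at large inverse temperature $\beta$. For repulsive attention, the corrected dynamics converge to the *linear* damped wave equation, at large amplitude and with polynomially many tokens, as long as the flow is subsonic. Without the correction, the limit is the isothermal Euler system, which forms shocks. As a consequence, corrected attention equilibrates every smooth positive token density at effective depth $O(\sqrt\beta)$, whereas ordinary attention needs depth at least of order $\beta$. Explicit layers realize this gain with $O(\beta^{1/2+\gamma})$ attention evaluations for every $\gamma>0$. The speed threshold is sharp: supersonic tokens experience a drag that persists in the limit. For attractive attention with analytic data, the short-time limit is a linear elliptic equation.

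## 1 Introduction

This paper connects momentum in attention layers with the linear wave equation. The link comes from the Riemannian geometry of the softmax normalization, which we recall first.

With shared weights, residual attention layers discretize an interacting particle system [2, 3]. For symmetric weights, this system is a gradient flow in a metric that gives each token a mass equal to its softmax denominator [3, 4, 5]. It is then natural to add inertia, as in Nesterov's method. YuriiFormer [6] does so with a momentum variable. SympFormer [1] uses the damped Newton equation of the metric, which also contains a Levi–Civita correction. The authors of [1] give a Hamiltonian formulation at admissible states and a solution theory for linear attention. For softmax attention, they leave the construction of density trajectories open, and they prove no improvement in convergence rate.

There is a regime in which such an improvement would matter. At inverse temperature $\beta$, a normalized token sees a neighbourhood of radius $\beta^{-1/2}$. The density then evolves diffusively, on a depth scale of order $\beta$ [2, 7]. We therefore ask: *Does inertia provably shorten this scale, and what does the geometric correction change?*

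**Main results.**

**1. The correction makes the limit linear.** Corrected repulsive attention converges, token by token and at rate $1/\beta$, to the flow of
$$\partial_{tt}\rho+\alpha\,\partial_t\rho=\Delta\rho$$
as long as the tokens move more slowly than the waves (Theorem 3.1). This holds for all times and for any smooth positive density at rest, with suitable damping (Proposition 3.2).

**2. Momentum alone has a different limit.** Without the correction, the limit is isothermal gas dynamics (Theorem 3.3). The correction cancels exactly its convective nonlinearity.

**3. A sound barrier.** On the circle, the limit fails at every supersonic speed (Theorem 4.1). Attractive attention has the same instability at every nonzero speed, but retains a linear limit for analytic data (Proposition 4.2).

**4. Acceleration with finitely many tokens and layers.** The effective depth needed for equilibration drops from order $\beta$ to $O(\sqrt\beta)$. Up to a factor $\beta^\gamma$, the gain persists in the number of attention evaluations, so it is not an effect of rescaling time (Theorem 5.2).

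We treat a fixed dimension and isotropic weights. The acceleration theorem concerns the repulsive sign, for which the energy is convex in the density, and uses high-order integrators rather than the trained layers of [1].

**Organization.** Section 2 introduces the model. Sections 3 and 4 describe its limits, and Section 5 treats discrete layers. Section 6 discusses earlier work. The proofs are in Appendices A–C.

# Part I. The Attention Model

## 2 Inertial Attention on the Sphere

In this section, we place the Newton equation of [1] on the sphere and write down its density formulation.

**Tokens and the softmax metric.** Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere, $d\ge1$, and let $P_x=I-xx^\top$. For $\mathbf X=(x_1,\dots,x_N)\in\mathbb S^N$, set
$$\operatorname{Attn}_i(\mathbf X)=-\sigma P_{x_i}\sum_j\frac{e^{\beta x_i\cdot x_j}}{\sum_l e^{\beta x_i\cdot x_l}}\,x_j .$$
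The sign $\sigma=1$ is repulsive. The sign $\sigma=-1$ is attractive and corresponds to the interaction energy used in [1]. Put
$$\varepsilon=\beta^{-1/2},\qquad K(z)=(2\pi\varepsilon^2)^{-d/2}e^{-|z|^2/2\varepsilon^2},\qquad Z_i=\frac1N\sum_jK(x_i-x_j).$$
On $\mathbb S\times\mathbb S$, the kernel $K(x-y)$ is a constant multiple of $e^{\beta x\cdot y}$. Hence $\operatorname{Attn}=-\operatorname{grad}_gF$ for
$$g_{\mathbf X}(\mathbf U,\mathbf U)=\frac1N\sum_iZ_i|U_i|^2,\qquad F(\mathbf X)=\frac{\sigma}{2\beta N}\sum_iZ_i .$$

**Inertial dynamics.** Let $D$ be the covariant derivative of the round metric, and let $D+\Gamma$ be the Levi–Civita connection of $g$. In the depth variable $s$, we consider
$$D_s\mathbf X'+\theta\,\Gamma_{\mathbf X}(\mathbf X',\mathbf X')+\varepsilon\alpha(\varepsilon s)\,\mathbf X'=\operatorname{Attn}(\mathbf X),\tag{2.1}$$
where $\alpha\in C^\infty(\mathbb R;[0,\infty))$. This includes constant damping and the shifted Nesterov schedules $r/(t+t_0)$ on $t\ge0$. The choice $\theta=1$ is the SympFormer equation, and $\theta=0$ is its momentum-only control.

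We use the time $t=\varepsilon s$ and the velocities $U_i=dx_i/dt$. Regard $(X,U)$ as a random token, with an independent copy $(X',U')$. For $\theta=1$, equation (2.1) is the damped Euler–Lagrange equation of $\frac1{2N}\sum_iZ_i(|U_i|^2-\sigma)$. This identifies $\Gamma$, and for either value of $\theta$ we obtain
$$\dot X=U,\qquad D_tU+\alpha U=a,\tag{2.2}$$
$$Za=\mathbb E'\Big[\Big(\theta\tfrac{|U|^2+|U'|^2}{2}-\sigma\Big)P_X\nabla K(X-X')-\theta\big(\nabla K(X-X')\cdot(U-U')\big)U\Big],$$
with $Z=\mathbb E'K(X-X')$. These equations make sense on any probability space. Introduce the fields
$$Z(x)=\mathbb EK(x-X),\quad Q(x)=\tfrac12\mathbb E\big[K(x-X)|U|^2\big],\quad S(x)=-\mathbb E[\nabla K(x-X)\cdot U].$$
Evaluating them at $X$, we have
$$Za=P_X\big(\theta\nabla Q-(\sigma-\tfrac\theta2|U|^2)\nabla Z\big)-\theta(S+U\cdot\nabla Z)U.\tag{2.3}$$

**Density equations.** Write $\mathsf Kf(x)=\int_{\mathbb S}K(x-y)f(y)\,dy$. Derivatives of functions on $\mathbb S$ are intrinsic. If $X$ has a smooth density $\rho$ and $U=u(X)$, then on $\mathbb S$
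$$Z=\mathsf K\rho,\qquad Q=\tfrac12\mathsf K(\rho|u|^2),\qquad S=-\mathsf K\operatorname{div}(\rho u)=\partial_tZ.\tag{2.4}$$
For $\theta=1$ and $J=Zu$, equation (2.2) becomes
$$\partial_tJ+\nabla_uJ+\alpha J=\nabla Q+(\tfrac12|u|^2-\sigma)\nabla Z.$$
If $J$ is curl-free, that is, locally a gradient, then $\nabla_uJ=\nabla|J|^2/(2Z)$. We arrive at
$$\partial_t\rho+\operatorname{div}\frac{\rho J}{Z}=0,\qquad \partial_tJ+\alpha J+\nabla\Big(\sigma Z+\frac{|J|^2}{2Z}-\mathsf K\frac{\rho|J|^2}{2Z^2}\Big)=0.\tag{2.5}$$
With $J=\nabla\Phi$, this is the accelerated softmax system of [1], written on the sphere.

**Initial data.** Let $\rho_0>0$ be a smooth probability density and $j_0$ a smooth vector field. Tokens are *$\delta$-close to $(\rho_0,j_0)$* if $\mathbb S$ has a partition into sets $\Omega_i$ of $\rho_0$-mass $1/N$ such that
$$|x_i-\omega|+\Big|U_i-\frac{j_0(\omega)}{\mathsf K\rho_0(\omega)}\Big|\le\delta\qquad\text{for a.e. }\omega\in\Omega_i .$$

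For example, draw the $x_i$ independently from $\rho_0$ and set $U_i=(j_0/\mathsf K\rho_0)(x_i)$. With probability tending to one, $\rho_0$ can be mapped to the empirical measure with displacement at most $CN^{-1/\max(d,2)}\log N$. This is [22] for $d\ge2$ and the Dvoretzky–Kiefer–Wolfowitz inequality for $d=1$. Thus $N\ge\beta^{3dq}$ random tokens are $\beta^{-q}$-close with probability tending to one.

# Part II. Dynamics at Low Temperature

## 3 The Wave Limit

The aim here is to identify the limit of (2.2) for $\sigma=1$. As $\beta\to\infty$, the operator $\mathsf K$ tends to the identity. The two kinetic terms in (2.5) then cancel formally, leaving
$$\partial_t\rho+\operatorname{div}j=0,\qquad\partial_tj+\alpha j+\nabla\rho=0.\tag{3.1}$$
The cancellation fails at wavelength $\varepsilon$, where a Lipschitz estimate allows errors to grow like $e^{Ct/\varepsilon}$. We show that they grow only polynomially below the wave speed.

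Let $\varphi_t$ be the flow of a velocity field $u$. We say that the tokens *follow $(\rho,u)$ on $[0,T]$* if, for all $i$ and $t\le T$,
$$|x_i(t)-\varphi_t(x_i(0))|+|U_i(t)-u_t(x_i(t))|+|Z_i(t)-\rho_t(x_i(t))|\le C/\beta,\tag{3.2}$$
with $C$ independent of $\beta$, $N$ and the tokens. In the results below, this also gives $W_\infty(\mu_t,\rho_t)\le C/\beta$ for the empirical measure $\mu_t$.

**Theorem 3.1 (Linear wave limit).** *Let $\sigma=\theta=1$. Let $(\rho,j)$ solve (3.1) with smooth data and curl-free $j_0$. Assume the subsonic condition*
$$|j|<\rho\qquad\text{on }[0,T]\times\mathbb S.\tag{3.3}$$
*Then there are $q\ge1$ and $\beta_0$ with the following property. For $\beta\ge\beta_0$ and any $N$, every solution of (2.2) that starts $\beta^{-q}$-close to $(\rho_0,j_0)$ follows $(\rho,j/\rho)$ on $[0,T]$.*

Condition (3.3) does not require the density to be close to uniform.

**Proposition 3.2 (Global subsonic solutions).** *Condition (3.3) holds for every $T$ in each of the following cases.*

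1. *$d=1$, $|j_0|<\rho_0$, and $\alpha\ge0$ is arbitrary.*
2. *$d\ge1$, $\rho_0>0$ is smooth, $j_0=0$, and $\alpha$ is a sufficiently large constant depending on $\rho_0$.*

We next remove the correction.

**Theorem 3.3 (Limit of the momentum-only control).** *Let $\sigma=1$ and $\theta=0$. Let $(\rho,u)$, with $\rho>0$, be a smooth solution on $[0,T]$ of*
$$\partial_t\rho+\operatorname{div}(\rho u)=0,\qquad\partial_tu+\nabla_uu+\alpha u+\nabla\log\rho=0.\tag{3.4}$$
*Then the conclusion of Theorem 3.1 holds with $j=\rho u$.*

**Remark 3.4 (Role of the geometric correction).** In terms of $j=\rho u$, system (3.4) is (3.1) with the additional term $\operatorname{div}(j\otimes j/\rho)$ in the second equation. The connection removes exactly this term. For instance, take $d=1$, $\alpha=0$ and any nonconstant $\rho_0>0$ at rest. The smooth solution of (3.4) breaks down in finite time [20], while Theorem 3.1 applies on every time interval.

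## 4 The Sound Barrier and Attractive Attention

This section examines the two restrictions in Theorem 3.1, on the speed and on the sign. On the circle without damping, uniform rotation is a stationary solution of (3.1). Below speed one, Theorem 3.1 shows that the tokens keep their speed. Above it, they need not.

**Theorem 4.1 (Supersonic drag).** *Let $d=1$, $\theta=1$, $\alpha=0$ and $\sigma=\pm1$. Let $u_*>0$ satisfy $u_*^2>\sigma$. There is $c>0$ such that, for every $q\ge1$ and all sufficiently large $\beta$, some finite token configuration that is $\beta^{-q}$-close to $(\frac1{2\pi},\frac{u_*}{2\pi})$ satisfies*
$$\frac1N\sum_iU_i(t_\beta)\le u_*-c\qquad\text{at a time }t_\beta\le C_q\,\beta^{-1/2}\log\beta .$$
*Here $U_i$ denotes the angular velocity.*

Thus even weak convergence of the flux fails, and the constant one in (3.3) cannot be increased. For $\sigma=-1$, polynomial accuracy of the data is insufficient at any nonzero speed. With exponential accuracy, the cancellation still takes effect.

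**Proposition 4.2 (Attractive attention with analytic data).** *Let $\sigma=-1$ and $\theta=1$. Let $\rho_0>0$ and the curl-free field $j_0$ be real-analytic. There are $T,C_0>0$ such that*
$$\partial_t\rho+\operatorname{div}j=0,\qquad\partial_tj+\alpha j-\nabla\rho=0$$
*has a spatially analytic solution with $\rho>0$ on $[0,T]$. For large $\beta$, all tokens starting $e^{-C_0\sqrt\beta}$-close to $(\rho_0,j_0)$ follow $(\rho,j/\rho)$ on $[0,T]$.*

# Part III. Discretization and Acceleration

## 5 Explicit Layers and Effective Depth

We now turn the wave limit into a statement about layers. Extend (2.2) to the ambient space by
$$\dot X=U,\qquad\dot U=-|U|^2X-\alpha U+a.\tag{5.1}$$
An *order-$p$ layer with step $h$* consists of one step of a fixed explicit Runge–Kutta method of order $p$, followed by the normalization $(x,U)\mapsto(x/|x|,P_{x/|x|}U)$. The step has length $h$ in depth, hence $\varepsilon h$ in time. Such methods exist for every $p$ [23]. Each layer evaluates attention and its correction a fixed number of times. As in [1], $L$ layers have *effective depth* $Lh$.

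**Theorem 5.1 (Discrete limits).** *In Theorems 3.1 and 3.3, the exponent $q$ can be chosen so that, for every $p$, estimate (3.2) also holds at the grid times for order-$p$ layers with $h\le\beta^{-q/p}$. The threshold $\beta_0$ may depend on the method.*

Let $\rho_*=1/|\mathbb S|$ be the uniform density.

**Theorem 5.2 (Quadratic acceleration).** *Let $\sigma=1$, let $\rho_0\ne\rho_*$ be a smooth positive probability density, and let $0<\delta\le W_1(\rho_0,\rho_*)/2$. There are constants $\alpha,c,C>0$ depending only on $\rho_0$, and $q$ depending also on $\delta$, such that the following holds. Set $T=C(1+|\log\delta|)$, and take any tokens that are $\beta^{-q}$-close to $(\rho_0,0)$.*

1. *(Inertial attention) For large $\beta$, the solution of (2.1) with $\theta=1$ satisfies $W_1(\mu,\rho_*)\le\delta$ at every depth $s\ge T\sqrt\beta$.*
2. *(Explicit layers) Let $\gamma>0$ and $p\ge q/\gamma$. For large $\beta$, the same accuracy is reached by $\lceil T\beta^{1/2+\gamma}\rceil$ order-$p$ layers.*
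3. *(Ordinary attention) For large $\beta$, the flow $\mathbf X'=\operatorname{Attn}(\mathbf X)$ has $W_1(\mu,\rho_*)>\delta$ at every depth $s\le c\beta$. The same holds at effective depth $Lh\le c\beta$ for the residual layers*
$$x_i^+=\frac{x_i+h\operatorname{Attn}_i}{|x_i+h\operatorname{Attn}_i|},\qquad h\le\frac{c}{1+\log N}.$$

**Remark 5.3 (What remains open).** The exponent $q$ depends on the data and is not optimized. We do not reach the natural regime $N\gg\beta^{d/2}$, and we do not remove the factor $\beta^\gamma$ in part 2.

## 6 Related results

*Attention at low temperature.* Sander et al. [2] connected attention with diffusion. Bruno, Pasqualotto and Agazzi [7] identified a heat phase on the sphere at depth of order $\beta$. They showed that positive heat solutions satisfy the attention equation up to a vanishing residual. Both works concern first-order dynamics. The metric $g$ appears in [3], its density version in [4, 5], and the Newton and Hamiltonian equations in [1]. To our knowledge, the wave limit, its speed threshold and the resulting separation in depth are new.

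*Acceleration of probability distributions.* Hamiltonian acceleration on density spaces was formulated in [8]. Recent results include [9, 10], which work in Wasserstein geometry. Geodesic convexity, the usual hypothesis in this theory, fails in general for the softmax metric [4], and we do not use it.

*Particle approximations of fluids and waves.* For $\theta=0$, system (2.2) is a smoothed-particle scheme, and Theorem 3.3 is a relative of the Euler limits in [11, 12, 13]. The positivity argument in Proposition 3.2(1) belongs to Kac's theory of the telegraph equation [18], which was recently used for generative modeling [19]. Kac's particles move independently and at random, whereas ours interact deterministically.

*Methods.* Deducing convergence from high-order consistency and linear stability is Strang's method [14], applied to particles in [15]. Commutator bounds are central to the modulated-energy method [16]. For a Gaussian, the ratio $|\xi||\nabla\widehat K|/\widehat K$ is unbounded, and Lemma A.4 overcomes this with a logarithmic loss. The passage from linear to nonlinear instability follows Guo and Strauss [17]. The step specific to attention is the energy estimate of Proposition A.5, whose weight $1-|u|^2$ produces the sound barrier.

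## A Proofs for Section 3

We prove Theorems 3.1 and 3.3 together, so $\sigma=1$ and $\theta\in\{0,1\}$. The probability space is $\Omega=(\mathbb S,\rho_0\,d\omega)$. A token configuration is a pair $(X,U)$ that is constant on each $\Omega_i$, and (2.2) preserves this property. Throughout, $\varepsilon$ is small, and constants are independent of $\varepsilon$ and $N$.

### A.1 Approximate solutions

**Lemma A.1 (Kernel expansion).** *There are differential operators $\mathsf D_k$ such that, for all $n\ge1$ and $l\ge0$,*
$$\Big\|\mathsf Kf-f-\sum_{k=1}^{n-1}\varepsilon^{2k}\mathsf D_kf\Big\|_{C^l}\le C_{n,l}\,\varepsilon^{2n}\|f\|_{C^{l+2n}} .$$

*Proof.* Let $M_rf(x)$ be the mean of $f$ at geodesic distance $r$ from $x$. Then
$$\mathsf Kf(x)=\frac{|\mathbb S^{d-1}|}{(2\pi\varepsilon^2)^{d/2}}\int_0^\pi e^{(\cos r-1)/\varepsilon^2}M_rf(x)\sin^{d-1}r\,dr .$$
The mean is even in $r$, and its Taylor coefficients are differential operators applied to $f$. The range $r\ge1$ contributes an exponentially small error. On $r\le1$, substitute $2\sin(r/2)=\varepsilon z$ and expand in even powers of $\varepsilon z$. This proves the case $l=0$. The other cases follow because $\mathsf K$ and the $\mathsf D_k$ commute with rotations. ∎

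**Lemma A.2 (Consistency to any order).** *For each $n$ there is a smooth field $\bar u=\bar u^\varepsilon$ on $[0,T]\times\mathbb S$ with the following properties. Let $\bar X_t$ be its flow, $\bar U=\bar u(\bar X)$ and $\bar\rho_t=(\bar X_t)_\#\rho_0$. Then:*

1. *$(\bar\rho,\bar u)=(\rho,u)+O(\varepsilon^2)$ in every $C^l$ norm.*
2. *$\bar u_0=j_0/\mathsf K\rho_0+O(\varepsilon^{2n})$.*
3. *$(\bar X,\bar U)$ satisfies the second equation of (2.2) up to $O(\varepsilon^{2n})$ in $L^\infty$.*

*Proof.* Let $\theta=1$. Insert $(\rho^\varepsilon,J^\varepsilon)=\sum_{k<n}\varepsilon^{2k}(\rho^{(k)},J^{(k)})$ into (2.5) and apply Lemma A.1. With $\mathsf K$ replaced by the identity, (2.5) is exactly the linear system (3.1). Hence we take $(\rho^{(0)},J^{(0)})=(\rho,j)$, and the equations at order $\varepsilon^{2k}$ read
$$\partial_t\rho^{(k)}+\operatorname{div}J^{(k)}=\operatorname{div}H_k,\qquad\partial_tJ^{(k)}+\alpha J^{(k)}+\nabla\rho^{(k)}=\nabla f_k .$$
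Here $H_k$ and $f_k$ are smooth and determined by the lower orders. Solve these linear symmetric hyperbolic systems successively, with zero initial data. Each $\partial_tJ^{(k)}+\alpha J^{(k)}$ is a gradient, so $J^\varepsilon$ is curl-free. Set $\bar u=J^\varepsilon/\mathsf K\rho^\varepsilon$.

For $\theta=0$, the density equations are (3.4) with $\log\mathsf K\rho$ in place of $\log\rho$. Expand the density and the velocity in the same way, and take the initial velocities from the expansion of $j_0/\mathsf K\rho_0$. The correctors solve the linearization of (3.4) with smooth sources. This system is symmetrizable hyperbolic, so they exist on $[0,T]$. Let $(\rho^\varepsilon,\bar u)$ be the resulting sum.

In both cases, $\rho^\varepsilon$ solves the continuity equation for $\bar u$ up to $O(\varepsilon^{2n})$ in every $C^l$. Integration along characteristics gives $\bar\rho-\rho^\varepsilon=O(\varepsilon^{2n})$ in every $C^l$. Part 3 now follows from (2.3), (2.4) and the computation leading to (2.5). ∎

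**Lemma A.3 (Bounds on the attention scale).** *Write (5.1) as $dY/ds=f(s,Y)$ for $Y=(X/\varepsilon,U)\in L^\infty(\Omega)$. On the unit balls around the points $\bar Y_t$, $t\le T$, the map $f$ and each of its derivatives are bounded uniformly in $\varepsilon$, for $\varepsilon s$ in a bounded interval. The same holds for the map $Y\mapsto Z(X)$.*

*Proof.* If $|z-\bar z|\le2\varepsilon$, then
$$\varepsilon^k|\nabla^kK(z)|\le C_k\varepsilon^{-d}e^{-|\bar z|^2/8\varepsilon^2},\qquad K(z)\ge c\,\varepsilon^{-d}e^{-|\bar z|^2/\varepsilon^2}.$$
Apply this with $z=X-X'$ and $\bar z=\bar X-\bar X'$, and integrate against $\bar\rho$, which is bounded above and below. We get $Z\ge c$ and $\mathbb E'\,\varepsilon^k|\nabla^kK(X-X')|\le C_k$. Since $f=(U,\varepsilon(-|U|^2X-\alpha U+a))$, the claim follows from (2.2). ∎

### A.2 Linear stability

We linearize around $(\bar X,\bar U)$ and drop the bars in this subsection. Extend $u$ to $\mathbb R^{d+1}$ as $\chi(|x|)u(x/|x|)$, where $\chi\in C_c^\infty((0,\infty);[0,1])$ equals one near $1$. Set
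$$e=\tfrac\theta2|u|^2,\qquad b=1-2e .$$
We have $b\ge b_0>0$, by (3.3) if $\theta=1$ and trivially if $\theta=0$.

Let $\eta$ be a tangent variation of $X$. In (2.3), the restrictions of $Z,Q,S$ to $\mathbb S$ are bounded in $C^2$, and $Z\ge c$, by (2.4). Varying only the point $(X,U)$ at which (2.3) is evaluated therefore changes $a$ by $O(|\eta|+|D_t\eta|)$. The damping and curvature terms obey the same bound. The linearized equation thus has the form
$$D_t^2\eta=\delta a+O(|\eta|+|D_t\eta|)\quad\text{pointwise on }\Omega,\tag{A.1}$$
where $\delta a$ comes from varying the fields:
$$Z\,\delta a=P_X\big(\theta\nabla\delta Q-(1-e)\nabla\delta Z\big)-\theta(\delta S+u\cdot\nabla\delta Z)u-a\,\delta Z .\tag{A.2}$$

Put $w=D_t\eta-\nabla_\eta u$. In ambient coordinates, $w=\dot\eta-(\eta\cdot\nabla)u$. Define a distribution $\nu$ and a vector measure $m$ on $\mathbb R^{d+1}$ by
$$\langle\nu,\phi\rangle=\mathbb E[\nabla\phi(X)\cdot\eta],\qquad\langle m,\psi\rangle=\mathbb E[\psi(X)\cdot w].$$
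Differentiating the definitions of $\nu,Z,Q,S$ gives
$$\partial_t\nu=-\operatorname{div}(u\nu+m),\tag{A.3}$$
$$\delta Z=K*\nu,\qquad\theta\,\delta Q=K*(e\nu+\theta\,u\cdot m),\qquad\delta S=-\operatorname{div}K*(u\nu+m).\tag{A.4}$$

Let $G(z)=c_d\,\varepsilon^{-d-1/2}e^{-|z|^2/\varepsilon^2}$, with $c_d$ chosen so that $G*G=K$ on $\mathbb R^{d+1}$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_2$ for that of $L^2(\mathbb R^{d+1})$. Since $Z\le C$, we have $\mathbb E\mathbb E'[K(X-X')ff']\le C\|f\|^2$ for $f\in L^2(\Omega)$. This bound and its dual give
$$\|G*m\|_2\le C\|w\|,\qquad\|(G*\psi)(X)\|\le C\|\psi\|_2 .\tag{A.5}$$
Finally, set
$$\zeta=G*\nu,\qquad\mathcal N=\|\zeta\|_2+\|\eta\|,\qquad\Lambda=\log(1/\varepsilon).$$

**Lemma A.4 (Gaussian commutators).** *Let $f$ be smooth with bounded derivatives up to order $d+3$. For $H\in\{G,K\}$, put $\mathcal C_H=\partial_kH*(f\nu)-f\,\partial_kH*\nu$. Then*
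$$\|\mathcal C_G\|_2+\|\mathcal C_K(X)\|\le C\Lambda\,\mathcal N .$$

*Proof.* We first claim that every polynomial $\mathfrak p$ of degree $l$ satisfies
$$\|\mathfrak p(\varepsilon\nabla)\zeta\|_2\le C\Lambda^{l/2}\mathcal N.\tag{A.6}$$
For frequencies with $|\varepsilon\xi|^2\le4(d+2)\Lambda$, this is Plancherel's theorem. For the others, use
$$|\widehat\nu(\xi)|\le|\xi|\,\|\eta\|,\qquad|\widehat G(\xi)|^2\le C\varepsilon e^{-|\varepsilon\xi|^2/2}.$$
Their contribution to the squared norm is at most $C\varepsilon^{-d-2}e^{-(d+2)\Lambda}\|\eta\|^2=C\|\eta\|^2$. This proves (A.6).

Now $\mathcal C_H(x)$ is the pairing of $\nu$ with $y\mapsto(f(y)-f(x))\,\partial_kH(x-y)$. Expand $f(y)$ around $x$ to order $d+2$. For a multi-index $\kappa$ with $|\kappa|\ge1$,
$$(-z)^\kappa\partial_kH(z)=\varepsilon^{|\kappa|-1}\,\mathfrak p_\kappa(\varepsilon\nabla)H(z),\qquad\deg\mathfrak p_\kappa=|\kappa|+1 .$$
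By (A.6), and by (A.5) when $H=K$, the corresponding term has norm at most
$$C\varepsilon^{|\kappa|-1}\Lambda^{(|\kappa|+1)/2}\mathcal N\le C\Lambda\mathcal N.$$

The Taylor remainder satisfies $|R|\le C|x-y|^{d+3}$ and $|\nabla_yR|\le C|x-y|^{d+2}$. Hence
$$|\nabla_y(R\,\partial_kH(x-y))|\le Ce^{-|x-y|^2/4\varepsilon^2}.$$
Its contribution is bounded by $C\,\mathbb E[|\eta|e^{-|x-X|^2/4\varepsilon^2}]$. Both the supremum and the $L^2$ norm of this function are at most $C\|\eta\|$. ∎

**Proposition A.5 (Polynomial stability).** *There is $k_0\ge1$, independent of the order $n$ in Lemma A.2, such that for $\varepsilon\le\varepsilon_0(n)$ and $0\le t_0\le t\le T$, solutions of (A.1) satisfy*
$$\|(\eta,D_t\eta)(t)\|_\infty\le\varepsilon^{-k_0}\|(\eta,D_t\eta)(t_0)\|_\infty .$$

*Proof.* Consider
$$\mathcal E=\mathbb E\big[Z(X)|w|^2\big]+\int b\,\zeta^2\,dx+\|\eta\|^2 .$$
Since $b\ge b_0$, this is comparable to $\|w\|^2+\mathcal N^2$. Write $\simeq$ for equality up to $O(\Lambda\mathcal E)$.

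By (A.1), $D_tw=\delta a+O(|\eta|+|w|)$. Also, $\frac d{dt}Z_t(X_t)$ is bounded. Using (A.2) and (A.4), we obtain
$$\begin{aligned}\tfrac12\tfrac d{dt}\mathbb E[Z|w|^2]\simeq{}&\big\langle m,\ \nabla K*(e\nu)-(1-e)\nabla K*\nu\big\rangle\\&+\theta\big\langle u\cdot m,\ \operatorname{div}K*(u\nu)-u\cdot\nabla K*\nu\big\rangle\\&+\theta\big\langle m,\nabla K*(u\cdot m)\big\rangle+\theta\big\langle u\cdot m,\operatorname{div}K*m\big\rangle\\&-\mathbb E\big[(a\cdot w)\,(K*\nu)(X)\big].\end{aligned}$$
The second line is $O(\Lambda\mathcal E)$ by Lemma A.4. The third line vanishes because $\nabla K$ is odd. The fourth is $O(\mathcal E)$ by (A.5). Applying Lemma A.4 to the first line gives
$$\tfrac12\tfrac d{dt}\mathbb E[Z|w|^2]\simeq-\langle m,b\,\nabla K*\nu\rangle.\tag{A.7}$$

By (A.3) and Lemma A.4, we have $\partial_t\zeta=-u\cdot\nabla\zeta-\operatorname{div}G*m$ up to an $L^2$ error of size $C\Lambda\mathcal N$. Integrate by parts, and then use (A.5) and Lemma A.4 twice:
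$$\begin{aligned}\tfrac12\tfrac d{dt}\int b\,\zeta^2&\simeq\int b\,\nabla\zeta\cdot G*m\simeq\int\nabla G*(b\nu)\cdot G*m\\&=\langle m,\nabla K*(b\nu)\rangle\simeq\langle m,b\,\nabla K*\nu\rangle .\end{aligned}$$
This cancels (A.7). Since $\frac d{dt}\|\eta\|^2\le C\mathcal E$, we conclude that $\dot{\mathcal E}\le C\Lambda\mathcal E$. Therefore
$$\mathcal E(t)\le\varepsilon^{-CT}\mathcal E(t_0)\le C\varepsilon^{-CT-d-2}\|(\eta,D_t\eta)(t_0)\|_\infty^2,$$
where the last step uses the Fourier bounds in the proof of Lemma A.4.

Formulas (A.2) and (A.4) also give $\|\delta a\|_\infty\le C\varepsilon^{-d-2}(\|\eta\|+\|w\|)$. Gronwall's inequality, applied to (A.1) at each $\omega$, now gives the stated bound.

All constants depend only on $T$, $\alpha$, the lower bounds for $\bar\rho$ and $b$, and a fixed number of derivatives of $(\bar\rho,\bar u)$. By Lemma A.2(1), they can be chosen independently of $n$ once $\varepsilon\le\varepsilon_0(n)$. ∎

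### A.3 Nonlinear stability

Fix $n$ with $2n\ge2k_0+5$. We allow jumps in the next lemma so that it also applies to layers.

**Lemma A.6 (Stability with jumps).** *Fix $C_1$. Let $(X,U)$ take values in $L^\infty(\Omega;T\mathbb S)$ and solve (2.2) on $[0,T']$, $T'\le T$, except for finitely many jumps. Suppose that its initial distance from $(\bar X,\bar U)$, plus the sum of the jump sizes, is at most $C_1\varepsilon^{2k_0+5}$. Then, for small $\varepsilon$,*
$$\|(X,U)-(\bar X,\bar U)\|_\infty\le C\varepsilon^{k_0+4}\quad\text{on }[0,T'].$$

*Proof.* Write $X=\exp_{\bar X}\eta$. Let $\mathbf y\in L^\infty(\Omega;\mathbb R^{2d})$ collect the components of $(\eta,D_t\eta)$ in parallel orthonormal frames along $\bar X$, chosen measurably at $t=0$. Near zero, this change of variables and its inverse have uniformly bounded derivatives.

Equation (2.2) becomes $\dot{\mathbf y}=\mathbf f(t,\mathbf y)$, whose linearization at zero has the form (A.1). Lemma A.2 gives $\|\mathbf f(t,0)\|_\infty\le C\varepsilon^{2n}$. Lemma A.3 gives $\|D^2\mathbf f\|\le C\varepsilon^{-3}$ on the ball $\|\mathbf y\|_\infty\le\varepsilon^2$.

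As long as $\|\mathbf y\|_\infty\le\varepsilon^{k_0+4}$, Duhamel's formula and Proposition A.5 yield
$$\|\mathbf y(t)\|_\infty\le C\varepsilon^{-k_0}\big(\varepsilon^{2k_0+5}+\varepsilon^{2n}+\varepsilon^{-3}\varepsilon^{2k_0+8}\big)\le C\varepsilon^{k_0+5}.$$
For small $\varepsilon$, the curve therefore cannot leave the ball of radius $\varepsilon^{k_0+4}$, either continuously or by a jump. ∎

**Proof of Theorems 3.1 and 3.3.** Take $q=k_0+3$, so that $\beta^{-q}=\varepsilon^{2k_0+6}$. Lemma A.6 applies without jumps, and its bound also ensures existence on $[0,T]$. By Lemma A.2(1), the reference positions and velocities are within $C\varepsilon^2$ of $\varphi_t$ and $u_t\circ\varphi_t$. By Lemmas A.3 and A.1,
$$Z(X)=\mathsf K\bar\rho(\bar X)+O(\varepsilon^{k_0+3})=\rho(X)+O(\varepsilon^2).$$
This proves (3.2). ∎

**Proof of Proposition 3.2.** *Part 1.* The functions $f_\pm=\rho\pm j$ satisfy
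$$(\partial_t\pm\partial_x)f_\pm=\tfrac\alpha2(f_\mp-f_\pm).$$
Integration along characteristics shows that both remain positive.

*Part 2.* On the eigenspace of $-\Delta$ with eigenvalue $\lambda\ge1$, the solution is $\rho=c\,\rho_0$ and $j=(\dot c/\lambda)\nabla\rho_0$, where
$$\ddot c+\alpha\dot c+\lambda c=0,\qquad c(0)=1,\quad\dot c(0)=0.\tag{A.8}$$
The energy $c^2+\dot c^2/\lambda$ is nonincreasing, so $|c|\le1$. The formula $\dot c(t)=-\lambda\int_0^te^{-\alpha(t-r)}c(r)\,dr$ then gives $|\dot c|\le\lambda/\alpha$.

The function $\tilde c=c+\dot c/\alpha$ solves $\dot{\tilde c}=-\frac\lambda\alpha(\tilde c-\dot c/\alpha)$ with $\tilde c(0)=1$. Hence $|\tilde c-e^{-\lambda t/\alpha}|\le\lambda/\alpha^2$, and so $|c-e^{-\lambda t/\alpha}|\le2\lambda/\alpha^2$. By Sobolev embedding, uniformly in $t$,
$$\|j_t\|_\infty\le C/\alpha,\qquad\|\rho_t-e^{t\Delta/\alpha}\rho_0\|_\infty\le C/\alpha^2,$$
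with $C$ depending only on $\rho_0$. Since $e^{t\Delta/\alpha}\rho_0\ge\min\rho_0$, condition (3.3) holds for large $\alpha$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.1.** *Reduction to one period.* Choose $\xi>0$ with $u_*^2(1-e^{-\xi^2/2})>\sigma$. Let $n=\lceil\xi/\varepsilon\rceil$ and $v=u_*/\mathsf K1$, so that $v\to u_*$. In the angular coordinate, consider configurations
$$X=vt+\frac{\omega+y(\tau,\omega)}n,\qquad U=v+w,\qquad w=\partial_\tau y,\qquad\tau=nt,$$
where the label is $\omega/n$ and $y$ is $2\pi$-periodic in $\omega$. Below, $\mathbb E$ and $*$ refer to the normalized measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Let $k$ be the function
$$z\mapsto\sum_{r=0}^{n-1}\exp\Big(\frac{\cos((z+2\pi r)/n)-1}{\varepsilon^2}\Big),$$
normalized to have mean one. As $\beta\to\infty$, it converges in $C^\infty(\mathbb T)$ to a periodized Gaussian. Its Fourier coefficients satisfy $\kappa_l\to e^{-l^2\xi^2/2}$. With $z=\omega-\omega'+y-y'$ and $Z=\mathbb E'k(z)$, equation (2.2) reads
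$$\partial_\tau w=\frac1Z\,\mathbb E'\Big[\partial k(z)\Big(\frac{U^2+U'^2}2-\sigma-(U-U')U\Big)\Big].$$
This is an ODE for $(y,w)\in L^\infty(\mathbb T)^2$. It has an equilibrium at zero and uniform $C^2$ bounds near it. Moreover,
$$\partial_\tau(ZU)=\mathbb E'\big[\partial k(z)\big(\tfrac12(U^2+U'^2)-\sigma\big)\big].$$
Since $\partial k$ is odd, the momentum $\mathbb E[ZU]$ is conserved.

*Linear instability.* The linearization is
$$L_\beta(y,w)=\big(w,\ (\sigma-v^2)\,\partial^2k*y+2v\,\partial k*w\big).$$
On the mode $e^{il\omega}$, its eigenvalues are
$$ivl\kappa_l\pm|l|\sqrt{\kappa_l\big(v^2(1-\kappa_l)-\sigma\big)}.\tag{B.1}$$
The bounded operators $L_\beta$ converge in norm to an operator $L_\infty$ whose square is compact. The nonzero spectrum of $L_\infty$ therefore consists of eigenvalues, and taking Fourier coefficients shows that these are the limits of (B.1).

By the choice of $\xi$, their largest real part $\gamma_\infty$ is positive. It is attained at some $l\ge1$, because the eigenvalues tend to zero as $l\to\infty$. Fix this $l$, put $\kappa=\kappa_l$, and let $\gamma\to\gamma_\infty$ be the corresponding real part for $L_\beta$. We have $\|e^{\tau L_\infty}\|\le Ce^{5\gamma_\infty\tau/4}$. By perturbation, $\|e^{\tau L_\beta}\|\le Ce^{3\gamma\tau/2}$ for large $\beta$.

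*Nonlinear growth.* Let $\delta=\beta^{-q-1}$ and $A=\delta e^{\gamma\tau}$. The linear equation has the solution
$$y_1=A\cos(l\omega+vl\kappa\tau),\qquad w_1=\gamma y_1+v\kappa\,\partial_\omega y_1 .$$
Approximate the initial values of $\omega+y_1$ and $w_1$ by constants on $\lceil\delta^{-2}\rceil$ equal arcs. The error is $O(\delta^2)$. This defines $N=n\lceil\delta^{-2}\rceil$ tokens, which are $\beta^{-q}$-close to the uniform flow for large $\beta$.

Since $\int_0^\tau e^{3\gamma(\tau-r)/2}\delta^2e^{2\gamma r}\,dr\le CA^2$, Duhamel's formula and a continuity argument give
$$(y,w)=(y_1,w_1)+O(A^2)\qquad\text{while }A\le A_0,$$
with constants independent of $\beta$ and $q$.

*Drag.* Taylor expansion gives $Z=1-\kappa\,\partial_\omega y_1+O(A^2)$. In $\mathbb EZ$, the term linear in $y$ vanishes identically, so
$$\mathbb EZ=1-\mathbb E[y_1\,\partial^2k*y_1]+O(A^3)=1+\tfrac12l^2\kappa A^2+O(A^3).$$
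Also, $\mathbb E[(Z-1)w]=-\frac12vl^2\kappa^2A^2+O(A^3)$. The conserved momentum equals $v+O(\delta^2)$. Hence
$$\mathbb EU=v-\tfrac12\,v\,l^2\kappa(1-\kappa)A^2+O(A^3+\delta^2).$$
The coefficient $vl^2\kappa(1-\kappa)$ has a positive limit. Stop when $A$ reaches a sufficiently small constant independent of $\beta$ and $q$. Then $\mathbb EU\le u_*-c$, and the elapsed time is
$$t_\beta=\frac{\log(A/\delta)}{n\gamma}\le C_q\,\varepsilon\log\beta.\qquad∎$$

**Proof of Proposition 4.2.** Let $B_r$ be the space of functions on $\mathbb S$ with finite norm
$$\|f\|_r=\sum_{k\ge0}\frac{r^k}{k!}\max\|R_1\cdots R_kf\|_\infty,$$
where each $R_i$ ranges over the rotation fields $x_a\partial_b-x_b\partial_a$. Vector fields are measured componentwise. By the Leibniz rule, $B_r$ is a Banach algebra.

The gradient and divergence are combinations of rotation fields with linear coefficients. They therefore map $B_r$ to $B_{r'}$ with norm at most $C/(r-r')$ for $r'<r\le1$. Since $\mathsf K$ commutes with rotations, it is uniformly bounded on $B_r$, and Lemma A.1 gives
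$$\|\mathsf Kf-f\|_{r'}\le C\varepsilon^2(r-r')^{-2}\|f\|_r.\tag{B.2}$$

Choose $r_0\le1/2$ with $\rho_0,1/\rho_0,j_0\in B_{2r_0}$. On a small $B_r$-ball around $(\rho_0,j_0)$, $r\le r_0$, the density is bounded below. A Neumann series shows that $\rho\mapsto1/\mathsf K\rho$ is bounded and Lipschitz there. The vector field defined by (2.5) is thus Lipschitz from this ball to $B_{r'}$ with constant $C/(r-r')$, and it is bounded in $B_{r_0}$ at the centre. These bounds are uniform for $\varepsilon\in[0,\varepsilon_0]$, where $\mathsf K=I$ at $\varepsilon=0$.

Under these conditions, the abstract Cauchy–Kovalevskaya theorem [21] gives a solution in the $B_r$-ball for $t<c(r_0-r)$, with $c$ depending only on the bounds and the radius. We obtain solutions that are uniformly bounded in $B_{r_0/2}$ on a common interval.

By (B.2), they solve the linear limit system up to $O(\varepsilon^2)$ in $B_{r_0/4}$. By the same theorem, the propagator of that system is bounded from $B_{r_0/4}$ to $B_{r_0/8}$ for short times. On some interval $[0,T]$, the solutions are therefore within $O(\varepsilon^2)$ of $(\rho,j)$ in $B_{r_0/8}$.

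The field $J$ remains curl-free, so the flow of $J/Z$ is an exact solution of (2.2). The proof of Lemma A.3 applies around this solution. Gronwall's inequality in the depth variable amplifies initial errors by at most $\varepsilon^{-1}e^{CT/\varepsilon}$. Taking $C_0>CT$ gives (3.2). ∎

## C Proofs for Section 5

**Proof of Theorem 5.1.** Keep $q=k_0+3$. Suppose that a layer starts within distance $1/2$ of $\bar Y_t$. For small $h$, its stages and the exact solution stay in the unit ball of Lemma A.3. Its local error is then at most $Ch^{p+1}$, uniformly in $\varepsilon$ and $N$. The normalization is Lipschitz near $T\mathbb S$ and fixes the exact solution, so it preserves this bound in the variables $(X,U)$.

Interpolate between layers by the exact flow, with a jump at each grid time. There are at most $T/(\varepsilon h)$ jumps. Their total size is at most
$$Ch^p/\varepsilon\le C\varepsilon^{2k_0+5}.$$
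By induction over the layers, Lemma A.6 applies and keeps each starting point within distance $1/2$ of $\bar Y_t$. Estimate (3.2) follows as in Appendix A. ∎

**Proof of Theorem 5.2.** Choose $\alpha$ as in Proposition 3.2(2). For solutions of (A.8) with $\lambda\ge1$,
$$\frac d{dt}\Big(c^2+\frac{\dot c^2}\lambda\Big)=-\frac{2\alpha\dot c^2}\lambda,\qquad\frac d{dt}\frac{c\dot c}\lambda\le\Big(1+\frac{\alpha^2}2\Big)\frac{\dot c^2}\lambda-\frac{c^2}2 .$$
Adding a small multiple of the second relation to the first gives exponential decay, uniformly in $\lambda$. For a small constant $c_1$ to be fixed, we can therefore choose $T=C(1+|\log\delta|)$ so that
$$\|\rho_T-\rho_*\|_{L^2}^2+\|j_T\|_{L^2}^2\le c_1\delta^2.\tag{C.1}$$
Let $q$ be the exponent of Theorem 5.1 for this $T$.

*Part 1.* The energy $\frac1N\sum_iZ_i(1+|U_i|^2)$ is nonincreasing along the damped Newton equation. Since $Z_i\ge K(0)/N$, solutions are global. By (3.2), the energy at time $T$ equals $\int(\rho_T^2+|j_T|^2)+O(1/\beta)$. For every $t\ge T$, we deduce
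$$\|G*(\mu_t-\rho_*)\|_2^2=\frac1N\sum_iZ_i-\frac{\mathsf K1}{|\mathbb S|}\le c_1\delta^2+O(1/\beta).$$

Let $\phi$ be $1$-Lipschitz with mean zero. Then $\|\mathsf K\phi-\phi\|_\infty\le C\varepsilon$ and $\int\phi\,\mathsf K\phi\le C$. Cauchy–Schwarz for the positive definite kernel $K$ gives
$$W_1(\mu_t,\rho_*)\le C\|G*(\mu_t-\rho_*)\|_2+C\varepsilon,$$
with $C$ depending only on $d$. This is at most $\delta$ if $c_1$ is small and $\beta$ is large.

*Part 2.* Take $L=\lceil T\beta^{1/2+\gamma}\rceil$ and $h=T\sqrt\beta/L$. Then $h\le\beta^{-\gamma}\le\beta^{-q/p}$. Theorem 5.1 and (C.1) give the claim.

*Part 3.* Write $A_i=\operatorname{Attn}_i$ and
$$\mathcal Z=\frac1N\sum_iZ_i,\qquad\mathcal D=\frac1N\sum_iZ_i|A_i|^2 .$$
Initially, $\mathcal Z\le C$. Along the flow, $d\mathcal Z/ds=-2\beta\mathcal D$, so $\int_0^\infty\mathcal D\,ds\le C/\beta$.

Partition $\mathbb S$ into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon$. A token in a cell $E$ has $Z_i\ge c\,\varepsilon^{-d}\mu(E)$. Hence $\frac1N\sum_iZ_i^{-1}\le C$ for every configuration, and $\frac1N\sum_i|A_i|\le C\sqrt{\mathcal D}$. Integrating in depth gives
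$$W_1(\mu(s),\mu(0))\le C\sqrt{s/\beta}.\tag{C.2}$$
For large $\beta$, reaching accuracy $\delta$ requires the left side to be at least $W_1(\rho_0,\rho_*)/4$. This proves the claim for the flow.

For the layers, put $\ell=1+\log N$, $r_{ij}=|x_i-x_j|/\varepsilon$ and $K_{ij}=K(x_i-x_j)$. Splitting the sum at $r_{ij}=4\sqrt\ell$ and using $Z_i\ge K(0)/N$, we find
$$\frac1N\sum_jK_{ij}(1+r_{ij}^2)\,e^{r_{ij}/\sqrt\ell}\le C\ell Z_i.\tag{C.3}$$
In particular, $|A_i|\le C\varepsilon\sqrt\ell$. For $h\le c/\ell$ with $c$ small, the increments $d_i=x_i^+-x_i$ satisfy
$$|d_i|\le h|A_i|\le\frac{\varepsilon}{2\sqrt\ell},\qquad|d_i-hA_i|\le h^2|A_i|^2 .$$
On the segment from $x_i-x_j$ to $x_i^+-x_j^+$, we therefore have
$$|\nabla^2K|\le C\beta K_{ij}(1+r_{ij}^2)e^{r_{ij}/\sqrt\ell}.$$
Taylor's formula, (C.3) and the identity $P_{x_i}\nabla Z(x_i)=-\beta Z_iA_i$ give
$$\mathcal Z^+\le\mathcal Z-(2h-C\ell h^2)\beta\mathcal D\le\mathcal Z-h\beta\mathcal D .$$
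Summing over the layers gives $\sum h\mathcal D\le C/\beta$. Estimate (C.2) then holds with $s=Lh$, which completes the proof. ∎
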